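# Reachability and the Size of Spectral Sparsifiers of Directed Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

At constant accuracy, undirected hypergraphs on $n$ vertices have spectral sparsifiers of size $\tilde O(n)$, and directed hypergraphs have ones of size $\tilde O(n^2)$. Both bounds are forced by reachability alone. We ask whether reachability governs the sparsifier size for each individual set of hyperarcs. The relevant parameter is the chain length $\ell$, the largest number of hyperarcs that can be inserted one by one so that each insertion enlarges the reachability relation. It is known to determine the size of cut sparsifiers under worst-case weights, up to logarithmic and accuracy factors.

We prove that an $\varepsilon$-spectral sparsifier of size $O(\ell\varepsilon^{-2}\log^6(2\ell/\varepsilon))$ exists whenever each hyperarc has a one-vertex head, a one-vertex tail, or a head that meets its tail. The bound depends on neither $n$, the rank, nor the weights, and for every such hyperarc set some weighting requires $\ell$ hyperarcs. We then show that the statement fails for heads of size two. There are hyperarc sets for which every weighting has a cut sparsifier of size $\tilde O(n)$, while unit weights require spectral sparsifiers of size $\Omega(n^{23/22})$. For arbitrary directed hypergraphs of rank $r$, we prove the bound $\tilde O(\min\{\ell^2,2^r\ell\}/\varepsilon^2)$. All upper bounds are existential.

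## 1 Introduction

A sparsifier replaces a large graph with a small reweighted subgraph that behaves in nearly the same way. Benczúr and Karger [BK96] did this for cut values, and Spielman and Teng [ST11] for the Laplacian quadratic form. Soma and Yoshida [SY19] carried the latter notion over to hypergraphs.

Let $H=(V,F,z)$ be a *directed hypergraph* with $n$ vertices and $m$ hyperarcs. Each $f\in F$ has a nonempty tail $t(f)\subseteq V$, a nonempty head $h(f)\subseteq V$, and a weight $z_f\ge0$. The *rank* is $r=\max_f(|t(f)|+|h(f)|)$. The *energy* of $F'\subseteq F$ at $x\in\mathbb R^V$ is
$$Q_H^x(F')=\sum_{f\in F'}z_f\max_{u\in t(f),\,v\in h(f)}(x_u-x_v)_+^2 .$$
Undirected hypergraphs are the case $t(f)=h(f)$. A reweighted sub-hypergraph $\tilde H=(V,\tilde F,\tilde z)$ is an *$\varepsilon$-spectral sparsifier* if
$$(1-\varepsilon)Q_H^x(F)\le Q_{\tilde H}^x(\tilde F)\le(1+\varepsilon)Q_H^x(F)\qquad\text{for all }x\in\mathbb R^V .$$
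It is an *$\varepsilon$-cut sparsifier* if this holds for all $x\in\{0,1\}^V$. Its size is $|\tilde F|$. Throughout, $\tilde O$ hides factors polylogarithmic in its argument.

The worst-case sizes are known up to logarithmic and accuracy factors. Undirected hypergraphs have spectral sparsifiers of size $\tilde O(n/\varepsilon^2)$ [KKTY21b, JLS23, Lee23]. Oko, Sakaue, and Tanigawa [OST23] obtained $\tilde O(n^2/\varepsilon^2)$ for directed hypergraphs. Their algorithm keeps a coreset of heavy hyperarcs for every tail–head pair $(u,v)$. It does so even when the hyperarcs already kept lead from $u$ to $v$ through other vertices, so the coreset can have quadratic size on an undirected input.

This suggests counting only those hyperarcs that are not implied by transitivity. View $f$ as the set of arcs $t(f)\times h(f)$. Call a sequence of hyperarcs a *chain* if each member strictly enlarges the reachability relation of the members before it, and let the *chain length* $\ell(F)$ be the length of a longest chain in $F$. Then $\ell(F)<n$ for undirected hypergraphs and $\ell(F)<n^2$ in general, so this one parameter accounts for both worst-case bounds. By a theorem of Brakensiek and Guruswami [BG25], it is also the right parameter for cuts: for every $F$, some weighting needs $\ell(F)$ hyperarcs, and $O(\ell(F)\log^6m/\varepsilon^2)$ always suffice. We therefore ask: *does every directed hypergraph have an $\varepsilon$-spectral sparsifier of size $\tilde O(\ell(F)/\varepsilon^2)$?*

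### 1.1 Main Results and Idea

The answer depends on the shape of the hyperarcs. Call $f$ *centered* if $|t(f)|=1$, $|h(f)|=1$, or $t(f)\cap h(f)\ne\emptyset$. Undirected hyperedges, ordinary arcs, and hyperarcs with a single head vertex are all centered. Our first result answers the question affirmatively for any mixture of centered hyperarcs.

**Theorem 1.1.** *Let $H=(V,F,z)$ be a directed hypergraph whose hyperarcs are all centered, and let $\ell=\ell(F)\ge1$. For every $\varepsilon\in(0,1)$, $H$ has an $\varepsilon$-spectral sparsifier with $O\!\left(\frac{\ell}{\varepsilon^2}\log^6\frac{2\ell}{\varepsilon}\right)$ hyperarcs.*

(If $\ell(F)=0$, the energy is identically zero.) Under worst-case weights, this is optimal up to the $\varepsilon^{-1}$ and logarithmic factors for *every* set of centered hyperarcs. To our knowledge, the bound is new even for undirected hypergraphs, where $\ell$ can be far smaller than $n$.

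**Table 1.** Bounds on sparsifier size.

| Reference | Hyperarcs | Cut/Spectral | Bound |
|---|---|---|---|
| [JLS23, Lee23] | undirected | Spectral | $\tilde O(n/\varepsilon^2)$ |
| [OST23, KPS24b] | arbitrary | Spectral | $\tilde O(n^2/\varepsilon^2)$ |
| [BG25] | arbitrary | Cut | $O(\ell\log^6m/\varepsilon^2)$ |
| Theorem 1.1 | centered | Spectral | $\tilde O(\ell/\varepsilon^2)$ |
| Theorem 1.2 | heads of size two | Spectral | $\Omega((\ell/\log\ell)^{23/22})$ for some $F$ |
| Theorem 1.3, Corollary 6.1 | arbitrary | Spectral | $\tilde O(\min\{\ell^2,2^r\ell\}/\varepsilon^2)$ |

Our second result shows that one more head vertex changes the answer by a polynomial factor.

**Theorem 1.2.** *For infinitely many $n$, there is an acyclic set $F$ of $m=\Theta(n^{23/22})$ hyperarcs on $n$ vertices, each with a head of size two, such that:*

1. *$\ell(F)=O(n\log n)$. Hence every weighting of $F$ has an $\varepsilon$-cut sparsifier of size $O(n\log^7n/\varepsilon^2)$ for every $\varepsilon\in(0,1)$.*
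2. *With unit weights, every $\frac12$-spectral sparsifier has at least $m/2$ hyperarcs.*

Thus a directed hypergraph can resist spectral sparsification even though all of its reweighted sub-hypergraphs have cut sparsifiers of nearly linear size.

For Theorem 1.1, we follow the iterative framework of [KX16, OST23], which keeps a coreset and halves the remaining hyperarcs. We write the error of one iteration as an integral over *pairs* of cuts. Cut counting controls the integrand, and on an expander the integral is bounded by the energy with no loss in the rank. The remaining step is to decompose centered hyperarcs into expanders whose chain lengths add up to at most twice the original one.

### 1.2 Additional Results

**General directed hypergraphs.** The gap in Theorem 1.2 is never more than quadratic.

**Theorem 1.3.** *Let $H=(V,F,z)$ be any directed hypergraph with $\ell=\ell(F)\ge1$. For every $\varepsilon\in(0,1)$, $H$ has an $\varepsilon$-spectral sparsifier with $O\!\left(\frac{\ell^2}{\varepsilon^2}\log^3\frac{2\ell}{\varepsilon}\right)$ hyperarcs.*

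The best exponent of $\ell$ therefore lies between $23/22$ and $2$. We do not determine it.

**Applications of Theorem 1.1.** In Section 6 we obtain the bound $\tilde O(\min\{2^r\ell,n^2\}/\varepsilon^2)$ for all directed hypergraphs, so our question also has a positive answer at constant rank. We further show that size $\tilde O(n^2/(s\varepsilon^2))$ suffices when every hyperarc has at least $s\ge1$ vertices common to its head and tail.

### 1.3 Related Work

The spectral bounds from earlier work in Table 1 come with polynomial-time algorithms and have fewer logarithmic factors than ours; see also the rank-independent refinement in [LZ26]. Our construction searches over exponentially many cuts, and we do not know how to make it efficient. Khanna, Putterman, and Sudan reduced directed to undirected hypergraph sparsification [KPS24b] and extended spectral sparsification to constraint satisfaction problems [KPS25b], with bounds in terms of the number of variables. Chain length originates in the work of Lagerkvist and Wahlström [LW20].

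The closest result to Theorem 1.2 is due to Yoshida [Yos26]. He exhibited unweighted Eulerian digraphs with cut sparsifiers of size $\tilde O(n)$ whose spectral sparsifiers need $\Omega(n^{3/2})$ arcs. That separation concerns one particular weighting. Every simple digraph has $\ell\ge m/4$, as the arcs of a largest directed cut form a chain, so digraphs cannot give a negative answer to our question.

Several of our tools have earlier forms. Expander decompositions were used for spectral sparsification in [ST11, KKTY21a], and ordered decompositions of digraphs appear in [BPS20]. Bilu and Linial [BL06] derived spectral bounds from discrepancy over pairs of sets. Our counting bound is Karger's contraction argument [Kar93], as adapted to linear codes in [KPS24a] and to chain length in [BGP26]. We group weights as in [KPS25a, BG25].

In the lower bound, we borrow Yoshida's test with two slowly decreasing vectors. The use of lines with convexly placed directions goes back to Hesse [Hes03], and combining such a system with random levels is inspired by the flow-cut gap construction of Chuzhoy and Khanna [CK09].

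## 2 Preliminaries

We allow parallel hyperarcs and discard those of weight zero. Put $C(f)=t(f)\times h(f)$ and $C(G)=\bigcup_{f\in G}C(f)$. We say that $u$ *reaches* $v$ in $G$ if the digraph $(V,C(G))$ has a path from $u$ to $v$, possibly of length zero. We call $G$ *acyclic* if this digraph is. For $X\subseteq V$, let
$$\delta(X)=\{f\in F: t(f)\cap X\ne\emptyset,\ h(f)\not\subseteq X\}.$$
The set $X$ is *$G$-closed* if $\delta(X)\cap G=\emptyset$.

A hyperarc $f$ is *new for $G$* if there is $(u,v)\in C(f)$ such that $u$ does not reach $v$ in $G$. The vertices reached from $u$ form the smallest $G$-closed set containing $u$. Hence $f$ is new for $G$ exactly when $f\in\delta(X)$ for some $G$-closed $X$.

A *chain over $G$* is a sequence $f_1,\dots,f_k$ in which each $f_i$ is new for $G\cup\{f_1,\dots,f_{i-1}\}$. Let $\ell(E\mid G)$ be the maximum length of such a chain with members in $E$. Thus $\ell(F)=\ell(F\mid\emptyset)$, and deleting hyperarcs from $F$ cannot increase it.

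Similarly, a *chain of a set family* $\mathcal D$ is a sequence of elements $f_1,\dots,f_k$ such that, for each $i$, some member of $\mathcal D$ contains $f_i$ but none of $f_1,\dots,f_{i-1}$. Let $\operatorname{cl}(\mathcal D)$ be the maximum length. Then
$$\ell(E\mid G)=\operatorname{cl}\big(\{\delta(X)\cap E: X\text{ is $G$-closed}\}\big). \tag{1}$$
By (1), Theorem 1.3 of [BG25] specializes as follows. It is not used in our spectral upper bounds.

**Proposition 2.1** ([BG25]). *Let $|F|=m\ge2$ and $\varepsilon\in(0,1)$. Every nonnegative weighting of $F$ has an $\varepsilon$-cut sparsifier of size $O(\ell(F)\log^6m/\varepsilon^2)$. For some weighting, every $\varepsilon$-cut sparsifier has size at least $\ell(F)$.*

For $x\in\mathbb R^V$ and $\theta\in\mathbb R$, define
$$X_\theta=\{v:x_v>\theta\},\qquad I_f=\Big[\min_{v\in h(f)}x_v,\ \max_{u\in t(f)}x_u\Big).$$
The interval $I_f$ may be empty. We have $f\in\delta(X_\theta)$ if and only if $\theta\in I_f$. The energy of $f$ is $z_f\,\mu(I_f)^2$, where $\mu$ is Lebesgue measure.

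We use two standard facts. *Hoeffding's inequality* gives $\Pr[|\sum_{i=1}^k\xi_iw_i|>\sqrt{2ks}]\le2e^{-s}$ for independent uniform signs $\xi_i$ and $w_i\in[0,1]$. The *Sauer–Shelah lemma* says that a family on at most $m$ elements that shatters no set of size $a+1$ has at most $(m+1)^a$ members.

## 3 Technical Overview

Suppose first that all weights are one. One iteration gives each hyperarc outside the coreset a sign $\xi_f$, doubles it if $\xi_f=1$, and deletes it otherwise. Let $D_\theta$ be the set of signed hyperarcs in $\delta(X_\theta)$. The change in energy is
$$\sum_f\xi_f\,\mu(I_f)^2=\iint\sum_{f\in D_\theta\cap D_{\theta'}}\xi_f\;d\theta\,d\theta' .$$
After a coreset of size $\lambda\ell$ is removed, there are only $m^{O(a)}$ distinct cuts of size at most $a\lambda$. Up to a logarithmic factor, random signs then make every inner sum at most $\sqrt{|D_\theta||D_{\theta'}|/\lambda}$. The error is therefore about $\lambda^{-1/2}(\int\sqrt{|D_\theta|}\,d\theta)^2$.

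This squared integral can be much larger than the energy, as a long path shows. On an expander, however, it exceeds the energy by only a polylogarithmic factor. We measure expansion by counting the hyperarcs on the two sides of a cut, which avoids the rank factor that vertex degrees would introduce.

Each expander needs its own coreset, so we must bound the sum of their chain lengths. Chains from different expanders cannot simply be concatenated, because paths through one expander may make hyperarcs of another redundant. Here we use centers. A new centered hyperarc either lets a new vertex reach its center, or lets its center reach a new vertex. The expanders come in a topological order. Hyperarcs of the first kind can be concatenated in one direction of this order, and those of the second kind in the other.

For the lower bound, we build hyperarcs that are redundant in almost every insertion, in any order, but only because of *long* paths. A long path is as good as a short one for reachability. A real vector, however, can decrease slowly along it at little cost in energy.

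## 4 Spectral Sparsification of Centered Hypergraphs

This section proves Theorem 1.1. If $h(f)=\{v\}$, adding $v$ to $t(f)$ only adds the loop $(v,v)$ to $C(f)$, which affects neither energy nor reachability. One-vertex tails are handled symmetrically. We may thus assume that every hyperarc has a *center* $c_f\in t(f)\cap h(f)$.

### 4.1 Algorithm Description

The construction has two building blocks. For $P\subseteq F$ and $X\subseteq V$, let
$$P^{\rm in}_X=\{f\in P:h(f)\subseteq X\},\qquad P^{\rm out}_X=\{f\in P:t(f)\cap X=\emptyset\}.$$
Since every hyperarc has a center, these two sets and $\delta(X)\cap P$ partition $P$. We call $P$ a *$\phi$-expander over $G$* if every $G$-closed set $X$ satisfies
$$|\delta(X)\cap P|\ge\phi\min\{|P^{\rm in}_X|,|P^{\rm out}_X|\}.$$

**Lemma 4.1.** *Let $E\ne\emptyset$ and $G$ be disjoint sets of hyperarcs with centers, and let $\phi\in(0,1]$. Then $E$ can be partitioned into a set $R$ and $\phi$-expanders $P_1,\dots,P_q$ over $G$ such that*
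$$|R|\le\phi|E|\log_2|E|\qquad\text{and}\qquad\sum_{i=1}^q\ell(P_i\mid G)\le2\,\ell(E\mid G).$$

The second building block chooses a coreset and signs. It does not need centers.

**Lemma 4.2.** *Let $P$ and $G$ be sets of arbitrary hyperarcs with $|P|\le m$, where $m\ge2$. Let $w\in[0,1]^P$, $\lambda>0$, and $\eta=\sqrt{20\ln(m+1)/\lambda}$. There are a set $S\subseteq P$ with $|S|\le\lambda\,\ell(P\mid G)$ and signs $\xi\in\{\pm1\}^{P\setminus S}$, at least half of them negative, such that*
$$\Big|\sum_{f\in D\cap D'}\xi_fw_f\Big|\le\eta\sqrt{|D\cap D'|\cdot\max\{|D|,|D'|\}} \tag{2}$$
*whenever $D=\delta(X)\cap(P\setminus S)$ and $D'=\delta(X')\cap(P\setminus S)$ for $G$-closed sets $X$ and $X'$.*

One iteration takes a hypergraph with $m\ge2$ hyperarcs and a number $\ell\ge\max\{1,\ell(F)\}$.

> **Algorithm 1:** Onestep$(H,\ell)$
>
> 1. Set $p=1+\lceil6\log_2m\rceil$, $\phi=1/(4\log_2m)$, and $\lambda=m/(8p\ell)$.
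> 2. For $j\in\mathbb Z$, let $E_j=\{f:2^{j-1}<z_f\le2^j\}$ and $G_j=\bigcup_{i\ge j+p}E_i$.
> 3. Apply Lemma 4.1 to each nonempty $E_j$ over $G_j$. Call the expanders *parts*, and let $R_j$ be the remainder.
> 4. Apply Lemma 4.2 to each part $P\subseteq E_j$, with $G=G_j$ and $w_f=z_f/2^j$, obtaining $S_P$ and signs.
> 5. Keep the weights on all $R_j$ and $S_P$. Give every other hyperarc the weight $(1+\xi_f)z_f$, and delete those of weight zero.

**Lemma 4.3.** *Onestep$(H,\ell)$ returns a hypergraph $\tilde H$ with at most $3m/4$ hyperarcs such that*
$$|Q^x_{\tilde H}(\tilde F)-Q^x_H(F)|\le C_1\sqrt{\frac{\ell\ln^6m}{m}}\;Q_H^x(F)\qquad\text{for all }x\in\mathbb R^V,$$
*where $C_1$ is an absolute constant.*

The full algorithm repeats Onestep until the target size is reached.

### 4.2 Proof of Lemma 4.1

We maintain an ordered list of parts, initially $(E)$. Suppose that a part $P$ violates expansion at a $G$-closed set $X$. Move $\delta(X)\cap P$ to $R$, and replace $P$ by $P^{\rm in}_X,P^{\rm out}_X$ in this order. Both sets are nonempty, so the process ends.

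Charge $\phi$ to each hyperarc on the smaller side of each split. This pays for the hyperarcs moved to $R$. A hyperarc is charged only when the size of its part at least halves, so $|R|\le\phi|E|\log_2|E|$.

The final list $P_1,\dots,P_q$ has the following property.

> **(O)** If $f\in P_i$, $g\in P_j$, and $i<j$, then no vertex of $h(f)$ reaches a vertex of $t(g)$ in $G$.

Indeed, the $G$-closed set that separated $f$ from $g$ contains $h(f)$ and avoids $t(g)$.

For each $i$, fix a longest chain $\Gamma_i$ over $G$ with members in $P_i$. For $f\in\Gamma_i$, let $G_f$ consist of $G$ and the predecessors of $f$ in $\Gamma_i$. Choose $(u_f,v_f)\in C(f)$ such that $u_f$ does not reach $v_f$ in $G_f$. Call $f$ *incoming* if $u_f$ does not reach $c_f$ in $G_f$. Otherwise $c_f$ does not reach $v_f$ in $G_f$, and we call $f$ *outgoing*.

List the incoming members of $\Gamma_1,\Gamma_2,\dots,\Gamma_q$, preserving the order within each $\Gamma_i$. We claim that this is a chain over $G$. Let $f\in\Gamma_i$ be incoming. Since $(u_f,c_f)\in C(f)$, it suffices to show that $u_f$ does not reach $c_f$ in $G_f\cup P_1\cup\dots\cup P_{i-1}$.

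Suppose there is such a path, and label each of its arcs with a hyperarc that supplies it. Some label lies in $P_1\cup\dots\cup P_{i-1}$, because $f$ is incoming. Let $g$ be the last such label. From $h(g)$, the path continues in $G$ until it arrives either at the tail of a hyperarc of $P_i$ or at its endpoint $c_f\in t(f)$. Both cases contradict (O).

Likewise, the outgoing members of $\Gamma_q,\Gamma_{q-1},\dots,\Gamma_1$, with the order within each $\Gamma_i$ preserved, form a chain over $G$. To see this, consider a path from $c_f\in h(f)$ to $v_f$ in $G_f\cup P_{i+1}\cup\dots\cup P_q$. It has a first label $g$ in a later part. Then $t(g)$ is reached in $G$ from the head of a hyperarc of $P_i$, again contradicting (O).

The two chains have total length $\sum_i\ell(P_i\mid G)$, and each has length at most $\ell(E\mid G)$. ∎

### 4.3 Proof of Lemma 4.2

The first two steps are the contraction argument mentioned in Section 1.3.

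**Choosing $S$.** Start with $S=\emptyset$, and always let
$$\mathcal D=\{\delta(X)\cap(P\setminus S):X\text{ is $G$-closed}\}.$$
While some subfamily $\mathcal E\subseteq\mathcal D$ has a union $U$ with $0<|U|\le\lambda\operatorname{cl}(\mathcal E)$, add $U$ to $S$.

A chain of the new family avoids $U$. Appending a longest chain of $\mathcal E$ to it therefore gives a chain of the old family. So each step lowers $\operatorname{cl}(\mathcal D)$ by at least $\operatorname{cl}(\mathcal E)\ge|U|/\lambda$, and (1) gives $|S|\le\lambda\,\ell(P\mid G)$. At the end,
$$\Big|\bigcup\mathcal E\Big|\ge\lambda\operatorname{cl}(\mathcal E)\qquad\text{for all }\mathcal E\subseteq\mathcal D, \tag{3}$$
and every nonempty member of $\mathcal D$ has more than $\lambda$ elements.

**Counting cuts.** Fix an integer $a\ge1$. Let $N_k$ be the maximum size of a subfamily $\mathcal E\subseteq\mathcal D$ with $\operatorname{cl}(\mathcal E)\le k$ whose members all have size at most $a\lambda$. A shattered set is a chain in any order, so $N_a\le(m+1)^a$.

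Suppose that such a subfamily has $\operatorname{cl}(\mathcal E)=k>a$. By (3) and averaging, some $f\in\bigcup\mathcal E$ lies in at most an $a/k$ fraction of its members. The members avoiding $f$ form a family of chain length at most $k-1$, since $f$ can be prepended to any of its chains. Hence $N_k\le\frac{k}{k-a}N_{k-1}$, and so $N_k\le\binom ka(m+1)^a$ for $k\ge a$. As $\operatorname{cl}(\mathcal D)\le m$, at most $(m+1)^{2a}$ members of $\mathcal D$ have size at most $a\lambda$.

**Choosing signs.** Take independent uniform signs. Only pairs $D,D'\in\mathcal D$ that intersect need attention. For such a pair, put $a=\lceil\max\{|D|,|D'|\}/\lambda\rceil$. Then $2\le a\le2\max\{|D|,|D'|\}/\lambda$.

By Hoeffding's inequality with $s=5a\ln(m+1)$, the pair violates (2) with probability at most $2(m+1)^{-5a}$. At most $(m+1)^{4a}$ pairs have a given value of $a$. The total failure probability is thus at most $\sum_{a\ge2}2(m+1)^{-a}<1$. Fix signs satisfying (2), and negate all of them if fewer than half are negative. ∎

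### 4.4 Proof of Lemma 4.3

We first bound the size. Fix a residue class modulo $p$. For each $j$ in this class, take a longest chain in $E_j$ over $G_j$, and concatenate these chains in decreasing order of $j$. Everything placed before the chain for $j$ lies in $G_j$, so the result is a chain. Summing over the residue classes gives $\sum_j\ell(E_j\mid G_j)\le p\ell$. Therefore
$$\sum_P|S_P|\le2\lambda p\ell=\frac m4,\qquad\sum_j|R_j|\le\phi m\log_2m=\frac m4 .$$
At least $m/2$ hyperarcs receive signs, and at least half of those are deleted. Hence $|\tilde F|\le3m/4$.

We now bound the error. If $Q_H^x(F)=0$, both energies vanish. By scaling, we may assume $Q_H^x(F)=1$. Define
$$\Theta_j=\mathbb R\setminus\bigcup_{g\in G_j}I_g=\{\theta:X_\theta\text{ is $G_j$-closed}\},\qquad s_f=\mu(I_f\cap\Theta_j)\quad(f\in E_j).$$
For a part $P\subseteq E_j$, write $D_\theta=\delta(X_\theta)\cap(P\setminus S_P)$ and
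$$q_P=\sum_{f\in P}s_f^2,\qquad\Psi_P=\iint_{\Theta_j^2}\sqrt{|D_\theta\cap D_{\theta'}|\cdot\max\{|D_\theta|,|D_{\theta'}|\}}\;d\theta\,d\theta' .$$
The next lemma uses neither centers nor expansion.

**Lemma 4.4.** *If $\Psi_P\le Kq_P$ for every part $P$, then $|Q^x_{\tilde H}(\tilde F)-1|\le2\eta K+2/m$.*

*Proof.* The error is $\sum_f\xi_fz_f\mu(I_f)^2$, summed over the signed hyperarcs. We first replace $\mu(I_f)$ by $s_f$.

Let $f\in E_j$. Each $g\in G_j$ has $z_g>2^{j+p-1}\ge m^6z_f$ and energy at most $1$. Thus $\mu(I_g)\le m^{-3}z_f^{-1/2}$, and $0\le\mu(I_f)-s_f\le m^{-2}z_f^{-1/2}$. Since $\mu(I_f)\le z_f^{-1/2}$, we get
$$0\le z_f\big(\mu(I_f)^2-s_f^2\big)\le2/m^2 .$$
The replacement therefore costs at most $2/m$ in total.

For a part $P\subseteq E_j$, inequality (2) gives
$$\Big|\sum_{f\in P\setminus S_P}\xi_fz_fs_f^2\Big|=2^j\,\Big|\iint_{\Theta_j^2}\sum_{f\in D_\theta\cap D_{\theta'}}\xi_fw_f\;d\theta\,d\theta'\Big|\le2^j\eta\Psi_P\le2\eta K\,Q_H^x(P).$$
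The last step uses $2^j<2z_f$ and $s_f\le\mu(I_f)$. Summing over the parts proves the lemma. ∎

Expansion enters through the following Cheeger-type estimate.

**Lemma 4.5.** *Let $P\subseteq E_j$ be a $\phi$-expander over $G_j$, and put $d(\theta)=|\delta(X_\theta)\cap P|$. Then*
$$\Big(\int_{\Theta_j}\sqrt{d(\theta)}\,d\theta\Big)^2\le\frac{8\log_2(2m)}{\phi}\,q_P .$$

*Proof.* Let $A_\theta=P\setminus P^{\rm out}_{X_\theta}$ and $B_\theta=P\setminus P^{\rm in}_{X_\theta}$. Both contain $\delta(X_\theta)\cap P$. As $\theta$ grows, $A_\theta$ shrinks and $B_\theta$ grows. For $\theta\in\Theta_j$, expansion gives
$$\min\{|A_\theta|,|B_\theta|\}\le d(\theta)+d(\theta)/\phi\le2d(\theta)/\phi .$$

Partition $\{\theta\in\Theta_j:d(\theta)>0\}$ according to whether $|A_\theta|\le|B_\theta|$, and according to the integer $i$ with $2^i\le\min\{|A_\theta|,|B_\theta|\}<2^{i+1}$. There are at most $2\log_2(2m)$ classes.

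Consider a class $J$ with index $i$. On $J$ we have $d(\theta)\ge\phi2^{i-1}$. As $\theta$ ranges over $J$, the smaller of the two sets runs through a nested family of sets of size less than $2^{i+1}$. Hence fewer than $2^{i+1}$ hyperarcs $f\in P$ have $I_f\cap J\ne\emptyset$. By the Cauchy–Schwarz inequality,
$$\int_J\sqrt{d(\theta)}\,d\theta\le\frac{\int_Jd(\theta)\,d\theta}{\sqrt{\phi2^{i-1}}}=\frac{\sum_{f\in P}\mu(I_f\cap J)}{\sqrt{\phi2^{i-1}}}\le\frac2{\sqrt\phi}\Big(\sum_{f\in P}\mu(I_f\cap J)^2\Big)^{1/2}.$$
Sum over the classes, apply Cauchy–Schwarz again, and use $\sum_J\mu(I_f\cap J)^2\le s_f^2$. ∎

Since $|D_\theta\cap D_{\theta'}|\le\min\{|D_\theta|,|D_{\theta'}|\}$, the integrand of $\Psi_P$ is at most $\sqrt{d(\theta)d(\theta')}$. By Lemma 4.5, we can apply Lemma 4.4 with $K=8\log_2(2m)/\phi=O(\log^2m)$. Finally,
$$\eta=\sqrt{160\,p\,\ell\ln(m+1)/m}=O\big(\sqrt{\ell/m}\,\log m\big). \tag{4}$$
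The error is therefore $O(\sqrt{\ell/m}\,\log^3m)$, which proves Lemma 4.3. ∎

### 4.5 Proof of Theorem 1.1

Let $\gamma(m)=C_1\sqrt{\ell\ln^6m/m}$. Put $m^*=C_2\,\ell\varepsilon^{-2}\ln^6(2\ell/\varepsilon)$, where the absolute constant $C_2$ is large enough that $m^*\ge e^{12}$ and $\gamma(m^*)\le\varepsilon/30$. Apply Onestep as long as more than $m^*$ hyperarcs remain. The same $\ell$ is valid in every call, because chain length does not increase under deletion.

The function $\gamma(m)m^{1/4}$ is decreasing for $m\ge e^{12}$. Number the calls $i=0,1,\dots$ backwards from the last one. By Lemma 4.3, call $i$ starts with at least $(4/3)^im^*$ hyperarcs. The relative errors therefore sum to at most
$$\gamma(m^*)\sum_{i\ge0}(3/4)^{i/4}\le15\,\gamma(m^*)\le\varepsilon/2 .$$
For every $x$, the final energy lies between $1-\varepsilon/2$ and $e^{\varepsilon/2}\le1+\varepsilon$ times the original one. At most $m^*$ hyperarcs remain. ∎

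## 5 Lower Bound for Heads of Size Two

This section proves Theorem 1.2. Fix an integer $k\ge2$, and put $L=4k^2$ and $N=kL=4k^3$. We write $[N]=\{1,\dots,N\}$.

### 5.1 Construction

Let $Y=\mathbb Z_{N^2}\times\mathbb Z_{N^3}$. A *site* is a pair $(i,y)\in[N]\times Y$, and $i$ is its *time*. For $y\in Y$ and a *direction* $d\in[N]$, the sites
$$\big(i,\ y+i\,(d,d^2)\big),\qquad i\in[N],$$
form a *line*. There are $N^6$ sites and $N^6$ lines. Each line has $N$ sites, and each site lies on exactly one line of each direction. Write $s\prec_\pi s'$ if both sites lie on the line $\pi$ and $s$ has the smaller time. A *walk* is a sequence $s_0\prec_{\pi_1}s_1\prec_{\pi_2}\dots\prec_{\pi_q}s_q$.

**Lemma 5.1.** *If a walk starts and ends on a line $\pi$, then $\pi_1=\dots=\pi_q=\pi$.*

*Proof.* Let step $i$ advance time by $g_i\ge1$ in direction $d_i$. Put $g=\sum_ig_i<N$, and let $d$ be the direction of $\pi$. Then $\sum_ig_id_i\equiv gd\pmod{N^2}$ and $\sum_ig_id_i^2\equiv gd^2\pmod{N^3}$. In each congruence both sides are nonnegative and smaller than the modulus, so equality holds. Hence $\sum_ig_i(d_i-d)^2=0$. Every step has direction $d$, and a line is determined by its direction and one site. ∎

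There are three kinds of vertices.

- Each site has $L+2$ *nodes*.
- Each line $\pi$ has $Nk$ *sources* $u(\pi,s,a)$, for $s\in\pi$ and $a\in[k]$.
- Each line $\pi$ has $k$ *sinks* $v(\pi,b)$, for $b\in[k]$.

For each line $\pi$ and site $s\in\pi$, we enumerate the nodes at $s$ as $w(\pi,s,0),\dots,w(\pi,s,L+1)$. We call $j$ the *level* of $w(\pi,s,j)$ on $\pi$. The enumerations will be chosen in Lemma 5.3.

Let $w$ be a node at $s$ with level $j$ on a line $\pi\ni s$. Define
$$T_\pi(w)=\begin{cases}\text{the set of all sources of }\pi&\text{if }j=0,\\ \{w(\pi,s',j-1):s'\prec_\pi s\}&\text{if }j\ge1,\end{cases}\qquad T(w)=\bigcup_{\pi\ni s}T_\pi(w).$$
For each line $\pi$, site $s\in\pi$, and $a,b\in[k]$, the set $F$ contains a hyperarc $f(\pi,s,a,b)$ with
$$\text{tail }\ T(w)\cup\{u(\pi,s,a)\}\quad\text{and head }\ \{w,\ v(\pi,b)\},\qquad\text{where }w=w(\pi,s,L+1).$$
We call $s$, $w$, $u(\pi,s,a)$, and $v(\pi,b)$ the site, node, own source, and sink of this hyperarc.

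Each site carries $Nk^2$ hyperarcs. Thus $m=N^7k^2=\Theta(k^{23})$, while $n=\Theta(N^7k)=\Theta(k^{22})$. Listing the sources first, then the nodes by time, and then the sinks shows that $F$ is acyclic.

### 5.2 Size of Spectral Sparsifiers

**Lemma 5.2.** *For any choice of the enumerations, every $\frac12$-spectral sparsifier of $F$ with unit weights has at least $m/2$ hyperarcs.*

*Proof.* Fix a line $\pi$ and a sink $v$ of $\pi$. There are $Nk=4k^4$ hyperarcs with sink $v$, one for each source of $\pi$. We show that at most $2k^4$ of them can be omitted.

Call a site *downstream* if a walk, possibly of length zero, leads to it from a site of $\pi$. For a set $A$ of sources of $\pi$, define $x^A\in[0,1]^V$ as follows.

- Sources in $A$ have value $1$, and all other sources have value $0$.
- The sink $v$ has value $0$, and all other sinks have value $1$.
- For $s\in\pi$, the node $w(\pi,s,j)$ has value $1-j/L$ if $j\le L$, and value $1$ if $j=L+1$.
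- A node at a site outside $\pi$ has value $1$ if the site is downstream, and value $0$ otherwise.

Consider a hyperarc with site $s$ and node $w$. If $s$ is not downstream, its whole tail has value $0$. If $s$ is downstream but outside $\pi$, its whole head has value $1$. In both cases its energy is zero.

Suppose now that $s\in\pi$. For every other line $\pi'\ni s$, all of $T_{\pi'}(w)$ has value $0$. Indeed, the sources of $\pi'$ have value $0$, and by Lemma 5.1 no site $s'\prec_{\pi'}s$ is downstream. Let $j$ be the level of $w$ on $\pi$. If $j\le L$, the hyperarc belongs to another line, so its own source has value $0$ and its sink has value $1$. There are three cases.

- If $j=0$, the whole head has value $1$, and the energy is zero.
- If $1\le j\le L$, the energy is at most $1/L^2$ and does not depend on $A$.
- If $j=L+1$, then all of $T(w)$ has value $0$ and $w$ has value $1$. The energy is $1$ if the own source is in $A$ and the sink is $v$. Otherwise it is zero.

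The sites of $\pi$ carry $N^2k^2$ hyperarcs. The total energy at $x^A$ is therefore $|A|+\rho$, where $\rho$ does not depend on $A$ and $\rho\le N^2k^2/L^2=k^4$.

Given a sparsifier, let $A$ consist of the own sources of the omitted hyperarcs with sink $v$. Every retained hyperarc has the same energy at $x^A$ as at $x^\emptyset$. Hence $\frac12(|A|+\rho)\le\frac32\rho$, so $|A|\le2k^4$. Summing over all sinks proves the lemma. ∎

### 5.3 Chain Length

Let $U$ be a set of nodes and $\pi$ a line. Scan the sites of $\pi$ in order of time, with a counter $j$ that starts at $0$. At site $s$, increase the counter by one if $w(\pi,s,j)\in U$, and then move on. Stop when the counter becomes $L+1$ or the sites run out. Let $B_\pi(U)$ be the number of scanned sites $s$ with $w(\pi,s,L+1)\in U$.

**Lemma 5.3.** *The enumerations can be chosen so that every linear order $\sigma$ of the nodes satisfies*
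$$\sum_\pi\ \max_{U\text{ a prefix of }\sigma}B_\pi(U)=O(N^6L\log k).$$

*Proof.* Choose all enumerations independently and uniformly. Fix $\pi$ and $U$, and condition on the scan arriving at a site $s$ with counter $j\le L$. Let $\alpha$ and $\beta$ be the indicators of $w(\pi,s,j)\in U$ and $w(\pi,s,L+1)\in U$.

The enumeration at $s$ is independent of the earlier ones, so $\alpha$ and $\beta$ have the same conditional mean. For $\alpha,\beta\in\{0,1\}$, we have
$$(3/2)^\beta\,2^{-\alpha}\le1+(\beta-\alpha)/2 .$$
Each such factor thus has conditional mean at most $1$, and their product over the scan has mean at most $1$. The values of $\alpha$ sum to at most $L+1$, so
$$\mathbb E\,(3/2)^{B_\pi(U)}\le2^{L+1}.$$

Let $M=N^6(L+2)$ be the number of nodes. An order has $M+1$ prefixes, and different lines use independent enumerations. Therefore
$$\mathbb E\sum_\sigma\prod_\pi\max_{U\text{ a prefix of }\sigma}(3/2)^{B_\pi(U)}\le M!\,\big((M+1)2^{L+1}\big)^{N^6}.$$
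Fix an outcome for which the sum is at most the right-hand side. Taking logarithms proves the claim for every $\sigma$. ∎

*Proof of Theorem 1.2.* Use the enumerations of Lemma 5.3. By Lemma 5.2 and Proposition 2.1, it remains to bound $\ell(F)$.

Consider any chain. Let $\sigma$ order the nodes by their first appearance as the node of a chain member, with unused nodes last. Call a member $f(\pi,s,a,b)$ *fresh* if it is the first with its triple $(\pi,s,a)$ or the first with its triple $(\pi,s,b)$. There are at most $2kN^7$ fresh members.

Fix a sink $v=v(\pi,b)$ that belongs to some non-fresh member, and let $f$ be the last such member. Let $u$ be the own source of $f$, and let $G$ be the set of members preceding $f$. Since $f$ is not fresh, every pair of $C(f)$ other than $(u,v)$ lies in $C(G)$. As $f$ is new for $G$,
$$u\text{ does not reach }v\text{ in }G. \tag{5}$$
Let $U$ be the set of nodes of the members of $G$. It is a prefix of $\sigma$, and $T(w)\times\{w\}\subseteq C(G)$ for all $w\in U$.

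Let $s$ be the site of any non-fresh member with sink $v$, and put $w=w(\pi,s,L+1)$. Some member of $G$ has the triple $(\pi,s,b)$. Hence $w\in U$ and $T(w)\times\{v\}\subseteq C(G)$.

We claim that the scan of $\pi$ with respect to $U$ visits $s$. Otherwise it has already found nodes $w_0,\dots,w_L\in U$ of levels $0,\dots,L$ at sites of increasing time, all earlier than $s$. Then $u\in T(w_0)$, $w_{j-1}\in T(w_j)$ for $1\le j\le L$, and $w_L\in T(w)$. So $u,w_0,\dots,w_L,v$ is a path in $G$, contradicting (5).

Thus $s$ is counted by $B_\pi(U)$. Each site has at most $k$ hyperarcs with sink $v$, so at most $kB_\pi(U)$ non-fresh members have this sink. Each line has $k$ sinks. By Lemma 5.3 and $N=kL$, the chain has length at most
$$2kN^7+O(k^2N^6L\log k)=O(kN^7\log k)=O(n\log n).\qquad∎$$

## 6 Applications to Bounded Rank and Overlapping Hyperarcs

We first combine Theorem 1.1 with the reduction of [KPS24b]. Up to logarithmic factors, this also recovers the size bound of [OST23].

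**Corollary 6.1.** *Let $H$ be any directed hypergraph of rank $r$ with $\ell(F)\ge1$, and put $\ell'=\min\{2^r\ell(F),n^2\}$. For every $\varepsilon\in(0,1)$, $H$ has an $\varepsilon$-spectral sparsifier of size $O(\ell'\varepsilon^{-2}\log^6(2\ell'/\varepsilon))$.*

*Proof.* Theorem 1.1 handles the centered hyperarcs. Let $F'$ be the rest; each has disjoint head and tail. Replace $f\in F'$ by the undirected hyperedge $C(f)\cup\{*\}$ on the vertex set $(V\times V)\cup\{*\}$. At the vector given by $y_*=0$ and $y_{(u,v)}=(x_u-x_v)_+$, this hyperedge has the same energy as $f$ has at $x$. By Theorem 1.1, it suffices to show that the new hypergraph has chain length at most $\ell'$.

A chain there corresponds to hyperarcs $f_1,\dots,f_q$ with $C(f_i)\not\subseteq\bigcup_{j<i}C(f_j)$ for all $i$. Hence $q\le n^2$. Choose $A\subseteq V$ uniformly at random, and retain those $f_i$ with $t(f_i)\subseteq A$ and $h(f_i)\cap A=\emptyset$. For some $A$, at least $2^{-r}q$ are retained. Their arcs form no path of length two, so they are a chain in $F$. Thus $q\le2^r\ell(F)$. ∎

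Theorem 1.1 turns any combinatorial bound on reachability into a sparsification bound for centered hyperarcs. Here is an example.

**Corollary 6.2.** *Suppose that the sets $t(f)\cap h(f)$ are all nonempty, and that no $\nu+1$ of them are pairwise disjoint. Then $H$ has an $\varepsilon$-spectral sparsifier of size $\tilde O(\nu n/\varepsilon^2)$. In particular, size $\tilde O(n^2/(s\varepsilon^2))$ suffices if all these sets have at least $s\ge1$ elements.*

*Proof.* In a chain, call $f$ a *leader* if $t(f)\cap h(f)$ avoids the corresponding sets of all earlier leaders. There are at most $\nu$ leaders. Fix a center for each.

Any other member $f$ has a vertex of $t(f)\cap h(f)$ that is already strongly connected to the center $c$ of an earlier leader. Let $(u,v)\in C(f)$ witness that $f$ is new. After $f$ is inserted, $u$ reaches $c$ and $c$ reaches $v$. At least one of these relations did not hold before. This can happen at most $2(n-1)$ times for each leader, so $\ell(F)\le2\nu n$. Now apply Theorem 1.1. For the last claim, take $\nu=\lfloor n/s\rfloor$. ∎

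## 7 Spectral Sparsification of General Directed Hypergraphs

*Proof of Theorem 1.3.* Run Onestep without the decomposition in Step 3. That is, let $R_j=\emptyset$ and let each nonempty $E_j$ be a single part. The size bound in Section 4.4 and Lemma 4.4 remain valid. We need only a substitute for Lemma 4.5.

Fix a part $P=E_j$. Let $\Omega=\{\theta\in\Theta_j:D_\theta\ne\emptyset\}$ and
$$W=\int_\Omega|D_\theta|\,d\theta\le\sum_{f\in P}s_f\le\sqrt{m\,q_P}.$$
The coreset constructed in Section 4.3 ensures that $|D_\theta|>\lambda$ on $\Omega$. Hence $\mu(\Omega)\le W/\lambda$. By the Cauchy–Schwarz inequality,
$$\Psi_P^2\le\iint_{\Omega^2}|D_\theta\cap D_{\theta'}|\,d\theta\,d\theta'\cdot\iint_{\Omega^2}\big(|D_\theta|+|D_{\theta'}|\big)\,d\theta\,d\theta'\le q_P\cdot2\mu(\Omega)W\le\frac{2m}{\lambda}\,q_P^2 .$$
Lemma 4.4 thus applies with $K=\sqrt{2m/\lambda}=4\sqrt{p\ell}$. By (4), one iteration has relative error at most
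$$\gamma(m)=C_3\sqrt{\ell^2\ln^3m/m}$$
for an absolute constant $C_3$.

Again $\gamma(m)m^{1/4}$ is decreasing for $m\ge e^{12}$. For a large enough absolute constant $C_4$, the value $m^*=C_4\,\ell^2\varepsilon^{-2}\ln^3(2\ell/\varepsilon)$ satisfies $m^*\ge e^{12}$ and $\gamma(m^*)\le\varepsilon/30$. The iteration of Section 4.5 then gives an $\varepsilon$-spectral sparsifier with at most $m^*$ hyperarcs. ∎
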